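\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}_d}
\newcommand{\eps}{\epsilon}
\newcommand{\G}{\mathscr{G}}
\newcommand{\Hc}{\mathscr{H}}
\newcommand{\El}{\mathscr{J}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Asymptotics for Fixed Transaction Costs by Direct Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Altarovici, Muhle-Karbe, and Soner found the leading-order utility loss caused by a small fixed transaction cost $\lambda$ in the infinite-horizon Merton problem with constant relative risk aversion. We give a short proof of their expansion by applying It\^o's formula to two explicit functions. The assumptions are theirs: constant coefficients, positive interest and impatience rates, a finite frictionless value, and a Merton portfolio with a nonzero position in every asset. The proof also shows that the remainder is $O(\lambda^{3/4})$, and that an explicit admissible policy is optimal up to this order.
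\end{abstract}

\noindent\textbf{Mathematics Subject Classification:} 91G10, 93E20, 60H30.

\noindent\textbf{Keywords:} fixed transaction costs, investment and consumption, verification, error bounds.

\section{Introduction}

An investor who pays a fee for every trade cannot keep her portfolio at the frictionless optimum. She has to weigh the fees against the loss from holding the wrong portfolio. The exact solution of this problem is not known in closed form, but its small-cost limit is explicit.

For proportional costs, expansions of the value function go back to Shreve and Soner \cite{SS} and Jane\v{c}ek and Shreve \cite{JS}, who enclose it between explicit sub- and supersolutions. Soner and Touzi \cite{ST} treat general utilities by homogenization. For fixed costs, there are formal expansions with exponential utility by Korn \cite{Korn} and by Lo, Mamaysky, and Wang \cite{LMW}; see also the later thesis of Feodoria \cite{Feo}. Fees equal to a fixed fraction of wealth \cite{MP} are analyzed formally by Atkinson and Wilmott \cite{AW} and rigorously, for long-term growth rates, by Melnyk and Seifried \cite{MS}. Cai, Rosenbaum, and Tankov \cite{CRT1,CRT2} obtain sharp asymptotics for the related problem of tracking a given target.

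For a constant fee $\lambda$ and constant relative risk aversion, Altarovici, Muhle-Karbe, and Soner \cite{AMS} prove that the utility loss is $\lambda^{1/2}u+o(\lambda^{1/2})$, where $u$ is an explicit function of wealth. To our knowledge, theirs is the only proof of this theorem. It derives a weak dynamic programming principle and the viscosity property of the value function. It then bounds the rescaled loss, shows that its two relaxed semi-limits are viscosity sub- and supersolutions of a linear equation, and concludes with a comparison theorem.

The present paper proves the same theorem, for any number of assets and every risk aversion, without dynamic programming, viscosity solutions, or semi-limits. No regularity of the value function is needed. The argument rests on three observations.

First, all errors left by the formal expansion are absorbed by one additional function $\Phi$. It has the same form as the correction term itself, so a single computation covers both. Adding a large multiple of $\Phi$ gives a supersolution and subtracting one gives a subsolution, wherever wealth is large compared to the fee. Second, small wealth can be excluded from the upper bound by giving the investor extra cash of order $\lambda$. This does not affect the expansion. It keeps every admissible strategy in the region where the supersolution is valid and bounded from below. Third, the region where the subsolution is valid does not depend on the multiple of $\Phi$. This multiple can therefore be increased until, at the edge of the region, the subsolution lies below the utility from liquidating the portfolio.

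The proof gives somewhat more than the original statement. The remainder is $O(\lambda^{3/4})$, uniformly over all allocations of a given initial wealth. Moreover, this accuracy is attained by a fully explicit policy, whereas the almost optimal policy of \cite{AMS} switches to an unspecified strategy at a wealth threshold. The optimality of that policy follows as well.

Several ingredients are borrowed. The expansion and the no-trade region come from \cite{AMS}. The quartic corrector and its matrix equation are due to Atkinson and Wilmott \cite{AW}; see also \cite{GL,CRT2}. Our lower bound refines the construction in \cite[Section 4.1]{AMS}, which also combines It\^o's formula with liquidation at wealth of order $\lambda$, but does not give the sharp constant. Two-sided explicit bounds are the method of \cite{SS,JS}, and perturbation by a strict supersolution is a standard device in impulse control \cite{Ishii}. Shifting wealth away from zero is used for the frictionless problem by Davis and Norman \cite{DN} and by Herdegen, Hobson, and Jerome \cite{HHJ}, and in a comparison theorem with fixed costs by Altarovici, Reppen, and Soner \cite{ARS}. Our contribution is the choice of $\Phi$ and the resulting two-sided argument. None of the results in these papers is used in the proofs.

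Section \ref{s.model} describes the model and states the results. Section \ref{s.derivation} constructs the two candidate bounds, and Section \ref{s.proofs} verifies them. The pointwise estimates are proved in Appendix \ref{s.app}.

We write $\one=(1,\dots,1)^\top\in\R^d$, $I_d$ for the identity matrix, and $\diag[y]$ for the diagonal matrix with entries $y^1,\dots,y^d$. Numbered references to \cite{AMS} are to the arXiv version.

\section{Model and Main Results}\label{s.model}

\subsection{Market, Trading Strategies, and Wealth Dynamics}

We use the model of \cite{AMS}. Let $B$ be a $d$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. The safe asset pays interest at rate $r>0$, and the risky prices follow
\[
dS_t=\diag[S_t](\mu\,dt+\sigma\,dB_t),
\]
where $\mu\in\R^d$ and $\Sigma:=\sigma\sigma^\top$ is invertible. Every trade costs $\lambda>0$.

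A strategy $\nu=(c,\tau,m)$ consists of a progressively measurable, locally integrable consumption rate $c\ge0$, stopping times $\tau_1\le\tau_2\le\cdots$ tending to infinity, and $\mathscr F_{\tau_k}$-measurable transfers $m_k\in\R^d$ into the risky assets.\footnote{The value $\tau_k=\infty$ is allowed. Permitting simultaneous trades does not change the value function, since merging them only saves fees.} From the initial position $(X_{0-},Y_{0-})=(x,y)$, the safe and risky holdings evolve as
\begin{align*}
X_t&=x+\int_0^t(rX_s-c_s)\,ds-\sum_{\tau_k\le t}(\lambda+m_k\cdot\one),\\
Y_t&=y+\int_0^t\diag[Y_s](\mu\,ds+\sigma\,dB_s)+\sum_{\tau_k\le t}m_k.
\end{align*}
Total wealth is denoted by $z=x+y\cdot\one$ and $Z_t=X_t+Y_t\cdot\one$. A position is \emph{solvent} if $z\ge\lambda$ or if all of its coordinates are nonnegative. A strategy is \emph{admissible}, written $\nu\in\Theta^\lambda(x,y)$, if almost surely the position is solvent at all times. In particular, admissible strategies have $Z\ge0$.

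\subsection{Preferences}

Fix a risk aversion $\gamma>0$ and an impatience rate $\beta>0$. Let $U(c)=c^{1-\gamma}/(1-\gamma)$ if $\gamma\ne1$ and $U(c)=\log c$ if $\gamma=1$, with $U(0)=U(0+)$. The value function is
\[
v^\lambda(x,y)=\sup_{\nu\in\Theta^\lambda(x,y)}J(\nu),\qquad
J(\nu)=\E\left[\int_0^\infty e^{-\beta t}U(c_t)\,dt\right],
\]
where $J(\nu)=-\infty$ if the negative part of the integrand is not integrable.

\subsection{Main Results}

The frictionless optimal weights and consumption rate are
\[
\pi_m=\frac1\gamma\Sigma^{-1}(\mu-r\one),\qquad
c_m=c_m(\gamma)=\frac\beta\gamma+\Big(1-\frac1\gamma\Big)\Big(r+\frac{(\mu-r\one)^\top\Sigma^{-1}(\mu-r\one)}{2\gamma}\Big).
\]
As in \cite{AMS}, we assume throughout that
\begin{equation}\label{e.assume}
c_m>0\qquad\text{and}\qquad \alpha:=(I_d-\pi_m\one^\top)\diag[\pi_m]\sigma\ \text{ is invertible}.
\end{equation}
The second condition says that the Merton portfolio has a nonzero position in each of the $d+1$ assets. The first makes the frictionless value function finite:
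\[
v(z)=\begin{cases}
c_m^{-\gamma}z^{1-\gamma}/(1-\gamma),&\gamma\ne1,\\[2pt]
\beta^{-1}\log(\beta z)+\beta^{-2}\big(r+\frac12|\sigma^\top\pi_m|^2-\beta\big),&\gamma=1.
\end{cases}
\]
Set $A=\alpha\alpha^\top$. Section \ref{s.corrector} shows that there is a unique symmetric positive definite matrix $M$ with
\begin{equation}\label{e.riccati}
4\Tr[AM]\,M+8MAM=\gamma\Sigma.
\end{equation}
It defines the constant $a_0=2\Tr[AM]$ and the ellipsoid $\El=\{\rho\in\R^d:\rho^\top M\rho<1\}$. The following result contains \cite[Theorem 2.3]{AMS}.

\begin{theorem}[Expansion of the Value Function]\label{t.main}
Assume \eqref{e.assume}, and let
\[
u(z)=u_0z^{1/2-\gamma},\qquad u_0=a_0\,\frac{c_m(\gamma)^{-\gamma}}{c_m(2\gamma)}.
\]
Then $u_0>0$, and there are constants $C,L>0$, depending only on $r,\mu,\sigma,\beta,\gamma$, such that
\begin{equation}\label{e.main}
\big|v^\lambda(x,y)-v(z)+\lambda^{1/2}u(z)\big|\le C\lambda^{3/4}z^{1/4-\gamma}
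\qquad\text{whenever } z>L\lambda.
\end{equation}
In particular, as $\lambda\to0$ and locally uniformly on $\{z>0\}$, we have $(v-v^\lambda)/\lambda^{1/2}\to u$ and
\begin{equation}\label{e.ce}
v^\lambda(x,y)=v\Big(z\big(1-u_0c_m^{\gamma}(\lambda/z)^{1/2}\big)\Big)+O(\lambda^{3/4}).
\end{equation}
For $d=1$, the constant is $a_0=\sigma^2\big(\frac\gamma3\pi_m^2(1-\pi_m)^2\big)^{1/2}$.
\end{theorem}

The corresponding no-trade region is
\[
\mathrm{NT}^\lambda=\big\{(x,y):\ z>0,\ \ y/z\in\pi_m+(\lambda/z)^{1/4}\El\big\}.
\]
For $d=1$, it is given by $|y/z-\pi_m|<\big(\frac{12}{\gamma}\pi_m^2(1-\pi_m)^2\lambda/z\big)^{1/4}$. Write $\theta_\ell=\inf\{t\ge0:Z_t\le\ell\}$, and define a policy $\nu^\lambda$ as follows. Until time $\theta_{L\lambda}$, consume at rate $c_mZ_t$. Whenever the position is not in $\mathrm{NT}^\lambda$ during this period, including at time zero, trade so that the risky weights equal $\pi_m$ after the fee. At time $\theta_{L\lambda}$, close all risky positions, and from then on consume the interest.

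\begin{theorem}[Almost Optimal Policy]\label{t.policy}
Assume \eqref{e.assume}. The constants $C,L$ can be chosen so that the following also holds whenever $z>L\lambda$.
\begin{enumerate}
\item The policy $\nu^\lambda$ is admissible, and $J(\nu^\lambda)\ge v^\lambda(x,y)-C\lambda^{3/4}z^{1/4-\gamma}$.
\item Let $(L+1)\lambda<\delta<z$ and $\eta\ge0$. Suppose that $\nu\in\Theta^\lambda(x,y)$ follows $\nu^\lambda$ up to $\theta=\theta_\delta$ and is $\eta$-optimal from the position reached, that is,
\[
\E\Big[\int_\theta^\infty e^{-\beta(t-\theta)}U(c_t)\,dt\,\Big|\,\mathscr F_\theta\Big]\ge v^\lambda(X_\theta,Y_\theta)-\eta\quad\text{on }\{\theta<\infty\}.
\]
Then $J(\nu)\ge v^\lambda(x,y)-C\lambda^{3/4}z^{1/4-\gamma}-\eta$.
\end{enumerate}
\end{theorem}

Part (ii), with $\delta$ fixed and $\eta=o(\lambda^{1/2})$, is \cite[Theorem 2.4]{AMS}. Part (i) shows that the switch at level $\delta$ is unnecessary.

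\section{Derivation of the Candidate Bounds}\label{s.derivation}

This section records a few exact identities and uses them to define the two bounds.

\subsection{Scaling}\label{s.scaling}

Divide all holdings, transfers, and consumption rates by $\lambda$. This maps $\Theta^\lambda(x,y)$ onto $\Theta^1(x/\lambda,y/\lambda)$ and $\nu^\lambda$ to $\nu^1$. For every $\gamma>0$, differences of utilities are divided by $\lambda^{1-\gamma}$. For example,
\[
v(z)-v^\lambda(x,y)=\lambda^{1-\gamma}\big(v(z/\lambda)-v^1(x/\lambda,y/\lambda)\big).
\]
It therefore suffices to prove \eqref{e.main} and Theorem \ref{t.policy} for $\lambda=1$, which we assume from now on. For $z>0$, we use the variables
\[
\eps=z^{-1/4},\qquad \pi=y/z,\qquad \rho=(\pi-\pi_m)/\eps.
\]
Small costs now correspond to large wealth, and the no-trade region is $\{\rho\in\El\}$.

\subsection{The Frictionless Problem}

Suppose that the investor does not trade and consumes at rate $c_mZ_t$. Let $\G$ be the generator of the resulting diffusion $(X,Y)$, minus $\beta$. Since $\mu-r\one=\gamma\Sigma\pi_m$, wealth then satisfies
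\begin{equation}\label{e.Z}
dZ_t/Z_t=(r-c_m+\gamma\pi_t^\top\Sigma\pi_m)\,dt+\pi_t^\top\sigma\,dB_t.
\end{equation}
For a function $f$ of wealth alone, this gives
\begin{equation}\label{e.Gf}
\G f=(r-c_m+\gamma\pi^\top\Sigma\pi_m)\,zf'+\tfrac12|\sigma^\top\pi|^2z^2f''-\beta f.
\end{equation}
For all $\gamma>0$, we have $v'(z)=(c_mz)^{-\gamma}$ and $\beta=\gamma c_m+(1-\gamma)(r+\frac\gamma2|\sigma^\top\pi_m|^2)$. Taking $f=v$ in \eqref{e.Gf} and completing the square yields
\begin{equation}\label{e.Gv}
U(c_mz)+\G v=-\tfrac\gamma2\,zv'(z)\,|\sigma^\top(\pi-\pi_m)|^2=-\tfrac\gamma2\,z^{1/2}v'(z)\,|\sigma^\top\rho|^2.
\end{equation}
Taking $f=z^pv'(z)$ instead, we find
\begin{equation}\label{e.kappa}
\G f=-\kappa(p)f\ \text{ at }\pi=\pi_m,\qquad
\kappa(p):=p\,c_m+(1-p)r+\tfrac12p(1-p)|\sigma^\top\pi_m|^2.
\end{equation}
Note that $\kappa(p)>0$ for all $p\in[0,1]$. Inserting the formula for $\beta$ into the definition of $c_m(2\gamma)$ shows that $c_m(2\gamma)=\kappa(1/2)$. Hence $u_0>0$ and $u(z)=a_0z^{1/2}v'(z)/\kappa(1/2)$.

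\subsection{Solution of the Corrector Equations}\label{s.corrector}

We first solve \eqref{e.riccati}; compare \cite{AW} and \cite[Lemma 3.1]{GL}. In terms of $Q=A^{1/2}MA^{1/2}$, it reads
\[
(8Q+a_0I_d)^2=a_0^2I_d+8\gamma A^{1/2}\Sigma A^{1/2},\qquad a_0=2\Tr Q.
\]
For each $a_0>0$, the first equation has exactly one positive definite solution $Q$. If $s_i>0$ are the eigenvalues of $\gamma A^{1/2}\Sigma A^{1/2}$, the second equation becomes $\sum_{i=1}^d(1+8s_i/a_0^2)^{1/2}=d+4$. The left side decreases strictly from $\infty$ to $d$, so there is exactly one positive root.

Following \cite{AW,AMS}, define
\begin{equation}\label{e.W}
W(\rho)=1-\big((1-\rho^\top M\rho)^+\big)^2.
\end{equation}
This $C^1$ function takes values in $[0,1]$, vanishes at the origin, and equals $1$ off $\El$. We set $W_{\rho\rho}=0$ on $\partial\El$, so that the Hessian vanishes everywhere off $\El$. On $\El$, we have $W_{\rho\rho}=4(1-\rho^\top M\rho)M-8M\rho\rho^\top M$. Moreover, \eqref{e.riccati} gives $\frac\gamma2|\sigma^\top\rho|^2=a_0\rho^\top M\rho+4\rho^\top MAM\rho$, which is at least $a_0$ off $\El$. It follows that
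\begin{equation}\label{e.g}
g(\rho):=\tfrac\gamma2|\sigma^\top\rho|^2+\tfrac12\Tr[AW_{\rho\rho}]-a_0
=\begin{cases}0,&\rho\in\El,\\ \frac\gamma2|\sigma^\top\rho|^2-a_0\ge0,&\rho\notin\El.\end{cases}
\end{equation}
In particular, on all of $\R^d$,
\begin{equation}\label{e.gbounds}
\tfrac12\Tr[AW_{\rho\rho}]\le a_0\qquad\text{and}\qquad 1+|\rho|^2\le\text{const}\cdot(1+g(\rho)).
\end{equation}

\begin{remark}
Put $w(z,\xi)=v'(z)W(z^{-3/4}\xi)$ and $a(z)=a_0z^{1/2}v'(z)$. The first corrector equation in \cite[Definition 3.1]{AMS} then reads $\max\{-z^{1/2}v'g,\ v'(W-1)\}=0$, and the second reads $-\G u=a$ at $\pi=\pi_m$. They hold by \eqref{e.g} and \eqref{e.kappa}, so $u_0$ is the constant defined in \cite{AMS}. The displays in \cite[Section 3.6]{AMS} omit the factor $\gamma$ in \eqref{e.riccati} and the factor $2$ in $a_0$. Both are needed to solve the corrector equations and to recover the one-dimensional formulas stated there.
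\end{remark}

\subsection{The Candidate Bounds}

Define two positive functions of the same form,
\[
\Psi=z^{1/2}v'(z)\Big(\frac{a_0}{\kappa(1/2)}+\eps^2W(\rho)\Big),\qquad
\Phi=z^{1/4}v'(z)\Big(\frac{a_0+1}{\kappa(1/4)}+\eps^2W(\rho)\Big),
\]
and set
\begin{equation}\label{e.V}
V_b=v-\Psi+b\,\Phi,\qquad b\in\R.
\end{equation}
The function $V_0=v-u-v'W$ is the formal expansion of \cite{AMS}. The role of $\Phi$ is to provide slack. The extra $1$ in its numerator makes its drift strictly negative near the Merton portfolio, and its $W$-term makes it decrease when the portfolio is rebalanced from outside $\El$. We obtain an upper bound for large positive $b$ and a lower bound for large negative $b$.

\section{Proofs}\label{s.proofs}

Below, $O(\cdot)$ denotes a bound that is uniform over all positions with $z\ge2$ and all trades, with a constant depending only on $r,\mu,\sigma,\beta,\gamma$. A trade moves $(z,\rho)$ to $(z-1,\rho')$ for some $\rho'\in\R^d$, and $\Delta$ denotes the resulting increment of a function. Thus $\Delta W=W(\rho')-W(\rho)\in[-1,1]$. The following estimates are proved in Appendix \ref{s.app}.

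\begin{proposition}\label{p.est}
Write $v'=v'(z)$, $g=g(\rho)$, and $\nabla$ for the gradient in $(x,y)$. Then
\begin{align}
U(c_mz)+\G V_0&=-z^{1/2}v'\big[g+O(\eps)(1+g)\big],&
\G\Phi&\le-z^{1/2}v'\big[\eps+O(\eps^2)(1+g)\big],\label{e.drift}\\
\Delta V_0&=-v'\big[1+\Delta W+O(\eps^2)\big],&
\Delta\Phi&=v'\big[\eps\,\Delta W+O(\eps^3)\big],\label{e.jump}\\
|\nabla\Psi|&=O(\eps^2)\,v',&
|\nabla\Phi|&=O(\eps^3)\,v'.\label{e.grad}
\end{align}
\end{proposition}

For $V=V_b$ and $c\ge0$, set
\[
\Hc^cV=U(c)+\G V-(c-c_mz)\,\partial_xV.
\]
Consider a strategy with $J(\nu)>-\infty$ whose wealth is bounded away from zero. For finite stopping times $T$, It\^o's formula gives
\begin{equation}\label{e.ito}
\begin{split}
\int_0^Te^{-\beta t}U(c_t)\,dt+e^{-\beta T}V(X_T,Y_T)
={}&V(X_{0-},Y_{0-})+\int_0^Te^{-\beta t}\Hc^{c_t}V(X_t,Y_t)\,dt\\
&+\sum_{\tau_k\le T}e^{-\beta\tau_k}\Delta V+N_T,
\end{split}
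\end{equation}
with the continuous local martingale $N=\int_0^\cdot e^{-\beta t}(\nabla_yV)^\top\diag[Y_t]\sigma\,dB_t$. To justify this across $\partial\El$, replace the exponent $2$ in \eqref{e.W} by $2+1/n$. The resulting functions are $C^2$, and their derivatives up to order two converge pointwise and locally boundedly to those of $V$. Thus \eqref{e.ito} follows by dominated convergence.

\subsection{Upper Bound}

\begin{lemma}\label{l.super}
There is $b\ge2$ such that, at every position with $z\ge b^4$,
\[
\Hc^cV_b\le0\ \text{ for all }c\ge0,\qquad \Delta V_b\le0\ \text{ for all trades},\qquad V_b\ge v(z/2).
\]
\end{lemma}

\begin{proof}
The condition $z\ge b^4$ means $b\eps\le1$, so none of the constants below depends on $b$.

We first bound the gain from consuming at a rate other than $c_mz$. By \eqref{e.grad}, $\partial_xV_b=(1+h)v'$ with $h=O(\eps^2)$. In particular, $|h|\le1/2$ for large $b$. Writing $c=q\,c_mz$, we have
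\[
U(c)-U(c_mz)-(c-c_mz)\partial_xV_b=c_mzv'\big[U(q)-U(1)-(q-1)(1+h)\big].
\]
The bracket is maximal at $q=(1+h)^{-1/\gamma}$. As $U(q)-U(1)\le q-1$, its value there is at most $(1-q)h=O(h^2)$. The gain is therefore at most $zv'\,O(\eps^4)=z^{1/2}v'\,O(\eps^2)$.

Combining this with \eqref{e.drift} and \eqref{e.jump}, we obtain a constant $C_1$ such that
\begin{align*}
\Hc^cV_b&\le-z^{1/2}v'\big[(1-C_1\eps)\,g+(b-C_1)\eps\big],\\
\Delta V_b&\le-v'\big[(1-b\eps)(1+\Delta W)+(b-C_1)\eps\big].
\end{align*}
If $b\ge C_1$, every term in the two brackets is nonnegative. Finally, for large $b$, concavity of $v$ gives $\Psi=O(\eps^2)zv'\le\frac12zv'\le v(z)-v(z/2)$. Since $\Phi>0$, this proves the last claim.
\end{proof}

\begin{theorem}\label{t.upper}
With $b$ from Lemma \ref{l.super}, $v^1(x,y)\le V_b(x+b^4,y)$ for every solvent $(x,y)$.
\end{theorem}

\begin{proof}
Take $\nu\in\Theta^1(x,y)$ with $J(\nu)>-\infty$. Apply the same consumption and the same trades from the initial position $(x+b^4,y)$. This adds $b^4e^{rt}$ to the safe account, so wealth never falls below $b^4$. Let $T_n\uparrow\infty$ be bounded stopping times that localize $N$. By \eqref{e.ito} and Lemma \ref{l.super},
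\[
\E\Big[\int_0^{T_n}e^{-\beta t}U(c_t)\,dt\Big]+v(b^4/2)\,\E\big[e^{-\beta T_n}\big]\le V_b(x+b^4,y).
\]
The second term tends to zero. The first tends to $J(\nu)$, by monotone convergence applied to the positive and negative parts.
\end{proof}

\subsection{Lower Bound}

\begin{lemma}\label{l.sub}
There are $L\ge3$ and $b'>0$ such that $V=V_{-b'}$ satisfies:
\begin{enumerate}
\item $\Hc^{c_mz}V\ge0$ if $z\ge L$ and $\rho\in\El$;
\item $\Delta V\ge0$ for the trade to $\rho'=0$, if $z\ge L$ and $\rho\notin\El$;
\item $V\le U(r)/\beta$ if $L-1\le z\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $g=0$ in (i) and $\Delta W=-1$ in (ii). By \eqref{e.drift} and \eqref{e.jump}, there is a constant $C_2$, independent of $b'$, such that in these two cases
\[
\Hc^{c_mz}V\ge\eps z^{1/2}v'\big[b'(1-C_2\eps)-C_2\big],\qquad
\Delta V\ge\eps v'\big[b'(1-C_2\eps)-C_2\big].
\]
Fix $L\ge3$ with $C_2L^{-1/4}\le1/2$. Then (i) and (ii) hold for every $b'\ge2C_2$. On the strip $L-1\le z\le L$, we have $V\le v(L)-b'\Phi$, and $\Phi$ is bounded away from zero. Hence (iii) holds for large $b'$.
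\end{proof}

From now on, the policy $\nu^1$ is defined with this $L$.

\begin{theorem}\label{t.lower}
If $z>L$, then $\nu^1$ is admissible and $J(\nu^1)\ge V_{-b'}(x,y)$.
\end{theorem}

\begin{proof}
Write $V=V_{-b'}$. Values at time $\theta_L$ are taken before the liquidating trade.

\emph{Step 1: Admissibility.} Construct the policy recursively from one rebalancing time $\tau_k$ to the next, and let $\zeta=\theta_L\wedge\lim_k\tau_k$. On $[0,\zeta)$, we have $\rho_t\in\El$ and $Z_t>L$, so $\pi_t$ is bounded by a constant. Let $R$ be the stochastic exponential of the right side of \eqref{e.Z}, stopped at $\zeta$. It is positive and continuous on $[0,\infty)$, and $\E[R_t^2]$ is locally bounded in $t$. Variation of constants gives
\begin{equation}\label{e.R}
0<Z_t=R_t\Big(z-\sum_{\tau_k\le t}\frac1{R_{\tau_k}}\Big)\le zR_t,\qquad t<\zeta.
\end{equation}
If the $\tau_k$ accumulated at a finite time, the sum would diverge. So they do not, and $\zeta=\theta_L$. Each trade lowers wealth by $1$, whence $Z_{\theta_\ell}\in[\ell-1,\ell]$ on $\{\theta_\ell<\infty\}$ for $L\le\ell<z$. In particular, liquidation leaves at least $L-2\ge1$ in cash. The policy is thus admissible, and it consumes at a rate of at least $r$ after $\theta_L$.

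\emph{Step 2: Finite horizons.} Fix $\ell\in[L,z)$ and put $\theta=\theta_\ell$. By \eqref{e.grad} and \eqref{e.R}, the integrand of $N$ is bounded on $[0,\theta)$ by a constant times $Z_t^{1-\gamma}\le zR_t$. Hence $N_{\cdot\wedge\theta}$ is a martingale. For $T<\infty$, \eqref{e.ito} and Lemma \ref{l.sub}(i),(ii) yield
\[
V(x,y)\le\E\Big[\int_0^{T\wedge\theta}e^{-\beta t}U(c_mZ_t)\,dt
+e^{-\beta\theta}V(X_\theta,Y_\theta)1_{\{\theta\le T\}}+e^{-\beta T}v(Z_T)1_{\{T<\theta\}}\Big],
\]
where we used $V\le v$ in the last term.

\emph{Step 3: The limit $T\to\infty$.} Consumption under $\nu^1$ is bounded away from zero, and $J(\nu^1)<\infty$ by Theorem \ref{t.upper}. Therefore $t\mapsto\E[e^{-\beta t}|U(c_mZ_t)|1_{\{t<\theta\}}]$ is integrable on $[0,\infty)$, and it tends to zero along some sequence $T_n\to\infty$. As $v(z)-U(c_mz)/c_m$ is constant, the expectation of the last term above also tends to zero along $T_n$. Since $V$ is bounded on $\{\ell-1\le z\le\ell\}$, dominated convergence gives
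\begin{equation}\label{e.stopped}
V(x,y)\le\E\Big[\int_0^{\theta}e^{-\beta t}U(c_mZ_t)\,dt+e^{-\beta\theta}V(X_\theta,Y_\theta)1_{\{\theta<\infty\}}\Big].
\end{equation}
Now take $\ell=L$. By Lemma \ref{l.sub}(iii), $V(X_\theta,Y_\theta)\le U(r)/\beta$, which is at most the utility obtained after liquidation. The right side of \eqref{e.stopped} is therefore at most $J(\nu^1)$.
\end{proof}

\subsection{Proof of the Main Results}

\begin{proof}[Proof of Theorem \ref{t.main}]
For $z>L$, Theorems \ref{t.upper} and \ref{t.lower} give
\begin{equation}\label{e.sandwich}
V_{-b'}(x,y)\le J(\nu^1)\le v^1(x,y)\le V_b(x+b^4,y).
\end{equation}
The numbers $b,b'$ are now fixed, and replacing $z$ by $z+b^4$ changes $v-u$ by $O(z^{-\gamma})$. By \eqref{e.V} and $0\le W\le1$, both ends of \eqref{e.sandwich} thus equal $v(z)-u(z)+O(z^{1/4-\gamma})$. This is \eqref{e.main} for $\lambda=1$, and Section \ref{s.scaling} extends it to all $\lambda$.

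Locally uniform convergence follows at once. Formula \eqref{e.ce} follows from a Taylor expansion of $v$, because $u(z)=u_0c_m^\gamma z^{1/2}v'(z)$. If $d=1$, then $A=\sigma^2\pi_m^2(1-\pi_m)^2$ and \eqref{e.riccati} reads $12AM^2=\gamma\sigma^2$. This gives the stated formulas for $a_0=2AM$ and for the no-trade region.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.policy}]
Again let $\lambda=1$. Part (i) follows from Theorem \ref{t.lower} and \eqref{e.sandwich}. In part (ii), $Z_\theta\ge\delta-1>L$ on $\{\theta<\infty\}$, so $V_{-b'}(X_\theta,Y_\theta)\le v^1(X_\theta,Y_\theta)$ by \eqref{e.sandwich}. Conditioning on $\mathscr F_\theta$ and using \eqref{e.stopped} with $\ell=\delta$, we obtain $J(\nu)\ge V_{-b'}(x,y)-\eta$.\footnote{The tower property applies because the positive part of the utility is integrable. To see this, use Theorem \ref{t.upper} with additional cash $1/r$ and consumption $c+1$.} The claim follows since the two ends of \eqref{e.sandwich} differ by $O(z^{1/4-\gamma})$.
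\end{proof}

\appendix

\section{Pointwise Estimates}\label{s.app}

\begin{proof}[Proof of Proposition \ref{p.est}]
Both $\Psi$ and $\Phi$ have the form
\[
F=kf+\tilde f\,W(\rho),\qquad f=z^pv'(z),\qquad \tilde f=\eps^2f.
\]
Here $p=1/2$ and $k\kappa(p)=a_0$ for $\Psi$, while $p=1/4$ and $k\kappa(p)=a_0+1$ for $\Phi$. The functions $f$ and $\tilde f$ are constant multiples of powers of $z$.

\emph{Step 1: Drifts.} By \eqref{e.Gf}, $\G f/f$ and $\G\tilde f/\tilde f$ are polynomials of degree at most two in $\pi=\pi_m+\eps\rho$. Together with \eqref{e.kappa} and \eqref{e.gbounds}, this gives
\[
\G f=f\big[-\kappa(p)+O(\eps)(1+g)\big],\qquad \G\tilde f=f\,O(\eps^2)(1+g).
\]
The derivatives of $W$ are bounded, and they vanish off $\El$. So consider $\rho\in\El$, where $\pi=\pi_m+O(\eps)$. Under the dynamics defining $\G$, It\^o's formula shows that $\pi=Y/Z$ has a drift that is polynomial in $\pi$, hence $O(1)$, and volatility
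\[
(I_d-\pi\one^\top)\diag[\pi]\sigma=\alpha+O(\eps).
\]
By \eqref{e.Z}, the drift and volatility of any fixed power of $Z$ are bounded by a constant times that power. By the product rule, $\rho=Z^{1/4}(\pi-\pi_m)$ therefore has drift $O(\eps^{-1})$ and volatility $\eps^{-1}\alpha+O(1)$. Consequently, $W(\rho)$ has drift $\frac12\eps^{-2}\Tr[AW_{\rho\rho}]+O(\eps^{-1})$ and volatility $O(\eps^{-1})$. Another use of the product rule gives
\[
\G(\tilde fW)=W\,\G\tilde f+f\big[\tfrac12\Tr[AW_{\rho\rho}]+O(\eps)\big],
\]
and this holds trivially off $\El$. Altogether,
\[
\G F=z^pv'\big[-k\kappa(p)+\tfrac12\Tr[AW_{\rho\rho}]+O(\eps)(1+g)\big].
\]
For $F=\Psi$, subtract this from \eqref{e.Gv} and use the definition of $g$. For $F=\Phi$, use $\frac12\Tr[AW_{\rho\rho}]\le a_0$ and $z^{1/4}=\eps z^{1/2}$. This proves \eqref{e.drift}.

\emph{Step 2: Trades.} Since $z\ge2$ and $0\le W\le1$, the mean value theorem gives
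\[
\Delta v=-v'\big[1+O(\eps^4)\big],\qquad
\Delta F=\tilde f(z)\,\Delta W+O(f/z)=z^{p-1/2}v'\big[\Delta W+O(\eps^2)\big].
\]
This proves \eqref{e.jump}.

\emph{Step 3: Gradients.} From $\rho=z^{-3/4}(y-\pi_mz)$, we get $\nabla\rho=O(\eps^3)$ for $\rho\in\El$. Hence $\nabla[W(\rho)]=O(\eps^3)$ everywhere, and $|\nabla F|=O(f/z)+O(\eps^5f)=O(z^{p-1})\,v'$. This proves \eqref{e.grad}.
\end{proof}

\end{document}
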